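\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\sqn}[1]{\left\lVert#1\right\rVert^2}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof for Gradient Descent with Compressed Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Khaled and Richt\'arik on gradient descent with compressed iterates (GDCI). With stepsize $\gamma$ and strong convexity constant $\mu$, compression multiplies the mean squared error by at most $1+\gamma\mu$, up to an additive constant. The gradient step then multiplies it by at most $(1-\gamma\mu)/(1+\gamma\mu)$. The product is exactly the claimed rate. The proof needs no co-coercivity, no estimate of a biased gradient and no auxiliary sequence. It also allows larger stepsizes and more compression than the original theorem, and gives a smaller neighbourhood.
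\end{abstract}

\section{Introduction}

In federated learning, devices and a server exchange models in order to find
\[
    x_\ast = \arg\min_{x \in \R^d} f(x).
\]
When $d$ is large these exchanges are expensive, so the models are often compressed. To isolate the effect of this practice, Khaled and Richt\'arik \cite{KR} introduced {\em gradient descent with compressed iterates (GDCI)},
\begin{equation}
    \label{eq:gdci}
    x_{k+1} = \cC(x_k) - \gamma \nabla f(\cC(x_k)),
\end{equation}
where $\cC$ is an unbiased random map with relative variance $\omega$. They proved that if $f$ is smooth and $\mu$-strongly convex and $\omega$ is small, then GDCI approaches a neighbourhood of $x_\ast$ at the rate $(1-\gamma\mu)^k$, which does not depend on $\omega$. Their formulation was later used to study independent subnet training \cite{Yuan}.

{\bf Earlier proofs.} The proof in \cite{KR} treats \eqref{eq:gdci} as a step from $x_k$ along a biased gradient estimator. It takes five lemmas, which include perturbed versions of the smoothness and strong convexity inequalities and bounds on the second moment of the estimator.

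The simplest analysis we know, and the closest to ours, is that of Chraibi et al.\ \cite[Theorem~1]{Chraibi}. They study $y_{k+1} = \cC(T(y_k))$ under contraction and Lipschitz hypotheses on $T$, using the bias--variance decomposition. For $T(y) = y - \gamma\nabla f(y)$ they quote these hypotheses from monotone operator theory and obtain
\[
    \E{\sqn{y_k - x_\ast}} \leq (1-\gamma\mu+2\omega)^k \sqn{y_0 - x_\ast} + \frac{2\omega}{\gamma\mu - 2\omega}\sqn{x_\ast}.
\]
This bound has a slower rate than that of \cite{KR}, and it concerns a different sequence. The theorem of \cite{KR} can be recovered from their framework with three more steps:
\begin{enumerate}
    \item Prove a better contraction estimate, such as the Lipschitz constant $1-\gamma\mu$ for $T$, which is usually derived from co-coercivity of the gradient of $f - \frac{\mu}{2}\sqn{\cdot}$.
    \item Pass to $y_k = \cC(x_k)$, bound the error of the random starting point $y_0$, and pass back through $x_{k+1} = T(y_k)$.
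    \item Bound the resulting $\omega$-dependent rate and denominator.
\end{enumerate}
Shulgin and Richt\'arik \cite[Theorem~5]{SR} give a further analysis, based on shifted compressors. It treats a relaxed method that averages the compressed point with the previous iterate.

{\bf A cancellation.} We keep the outline of \cite{Chraibi}, namely a contraction combined with the bias--variance decomposition, and dispense with the operator theory and the transfer between sequences. The quadratic upper and lower bounds on $f$ give the contraction factor $(1-\gamma\mu)/(1+\gamma\mu)$ in one chain of inequalities. This estimate is known: see Mairal \cite[Lemma~2.1, Proposition~2.3 and Section~2.2]{Mairal}, and also Necoara, Nesterov and Glineur \cite{NNG}. Our observation is that it fits GDCI exactly. Its denominator cancels the growth caused by compression, and its numerator is the rate to be proved. The whole proof, including that of the contraction, then consists of three displayed computations.

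\section{Assumptions and Contributions}

We work in the setting of \cite{KR}.

\begin{asm}
    \label{asm:f}
    For some $L \geq \mu > 0$, the gradient of $f: \R^d \to \R$ is $L$-Lipschitz and $f$ is $\mu$-strongly convex:\footnote{Inequality \eqref{eq:sc} is the standard definition, and it is the form of strong convexity used in the proofs of \cite{KR}. The two-sided bound on gradient differences displayed in their Assumption~1 has to be read together with convexity, since it also holds for $-\frac{\mu}{2}\sqn{x}$.}
    \begin{equation}
        \label{eq:sc}
        f(v) \geq f(u) + \ip{\nabla f(u)}{v-u} + \frac{\mu}{2}\sqn{v-u}, \qquad \forall u,v \in \R^d.
    \end{equation}
\end{asm}

\begin{asm}
    \label{asm:C}
    Each call to $\cC: \R^d \to \R^d$ uses fresh randomness, and for some $\omega \geq 0$,
    \begin{equation}
        \label{eq:C}
        \E{\cC(x)} = x, \qquad \E{\sqn{\cC(x) - x}} \leq \omega\sqn{x}, \qquad \forall x \in \R^d.
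    \end{equation}
\end{asm}

The statement we prove is stronger than the original one and has simpler constants.

\begin{theorem}
    \label{thm:main}
    Let Assumptions~\ref{asm:f} and \ref{asm:C} hold, with $0 < \gamma \leq \frac{1}{L}$ and $2\omega \leq \gamma\mu$. For every $x_0 \in \R^d$ and $k \geq 0$, the iterates \eqref{eq:gdci} satisfy
    \begin{equation}
        \label{eq:main}
        \E{\sqn{x_k - x_\ast}} \leq (1-\gamma\mu)^k \sqn{x_0 - x_\ast} + \frac{2\omega}{\gamma\mu}\sqn{x_\ast}.
    \end{equation}
\end{theorem}

The supplementary material below contains the complete proof. The original theorem follows at once.

\begin{corollary}[Theorem~1 of \cite{KR}]
    \label{cor:KR}
    Let Assumptions~\ref{asm:f} and \ref{asm:C} hold, with $0 < \gamma \leq \frac{1}{2L}$ and
    \begin{equation}
        \label{eq:KR-condition}
        \frac{4\omega}{\mu} \leq \frac{1-2\gamma L}{2\gamma L^2 + \frac{2}{\gamma} + L - \mu}.
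    \end{equation}
    For every $k \geq 0$,
    \[
        \E{\sqn{x_k - x_\ast}} \leq (1-\gamma\mu)^k \sqn{x_0 - x_\ast} + \frac{2\omega}{\mu}\left(4\gamma L^2 + \frac{4}{\gamma} + L - \mu\right)\sqn{x_\ast}.
    \]
\end{corollary}
\begin{proof}
    The right side of \eqref{eq:KR-condition} has numerator at most $1$ and denominator at least $\frac{2}{\gamma}$, so $8\omega \leq \gamma\mu$. Apply Theorem~\ref{thm:main} and use $\frac{1}{\gamma} \leq 4\gamma L^2 + \frac{4}{\gamma} + L - \mu$.
\end{proof}

Thus Theorem~\ref{thm:main} doubles the range of stepsizes. It also improves both the admissible $\omega$ and the squared radius of the neighbourhood by a factor of at least four.

\section{An Example}

An exact computation, which is not needed for the proof, shows that for $\gamma \leq \frac{1}{2L}$ the condition on $\omega$ and the radius in Theorem~\ref{thm:main} are optimal up to constants. Take $f(x) = \frac{\mu}{2}\sqn{x - x_\ast}$ and $x_0 = x_\ast \neq 0$. Let $\cC$ be the sparsifier from the experiments of \cite{KR}, which multiplies each coordinate by $1/p$ with probability $p$ and by $0$ otherwise. Then \eqref{eq:C} holds with equality for $\omega = \frac{1-p}{p}$.

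Here $x_{k+1} - x_\ast = (1-\gamma\mu)(\cC(x_k) - x_\ast)$, so $\E{x_k} = x_\ast$ for all $k$. With $r_k = \E{\sqn{x_k - x_\ast}}$, this gives $\E{\sqn{x_k}} = r_k + \sqn{x_\ast}$ and
\[
    r_{k+1} = (1-\gamma\mu)^2\left((1+\omega) r_k + \omega\sqn{x_\ast}\right).
\]
Since $\gamma\mu \leq \frac12$, we have $r_{k+1} \geq (1-2\gamma\mu) r_k + \frac{\omega}{4}\sqn{x_\ast}$, and hence $\liminf_k r_k \geq \frac{\omega}{8\gamma\mu}\sqn{x_\ast}$. If $\omega \geq 6\gamma\mu$, then $r_k \to \infty$, because
\[
    (1-\gamma\mu)^2(1+\omega) \geq 1 + \gamma\mu(1-2\gamma\mu)(4-3\gamma\mu) \geq 1.
\]

\clearpage
\part*{Supplementary Material}

\section{Basic Inequalities}

Besides \eqref{eq:sc} and \eqref{eq:C}, we use two standard facts. By the parallelogram law,
\begin{equation}
    \label{eq:young}
    \sqn{x} \leq 2\sqn{x - x_\ast} + 2\sqn{x_\ast}.
\end{equation}
If $g = \nabla f(y)$ and $0 < \gamma \leq \frac{1}{L}$, then $\ip{\nabla f(y - tg)}{g} \geq (1-Lt)\sqn{g}$ for $t \geq 0$, as $\nabla f$ is $L$-Lipschitz. Integrating over $t \in [0,\gamma]$ gives
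\begin{equation}
    \label{eq:descent}
    f(y - \gamma g) \leq f(y) - \frac{\gamma}{2}\sqn{g}.
\end{equation}

\section{One Lemma}

The lemma is the known estimate \cite{Mairal, NNG} for an ordinary gradient step. It involves no randomness.

\begin{lemma}
    \label{lem:step}
    Let Assumption~\ref{asm:f} hold and let $0 < \gamma \leq \frac{1}{L}$. For every $y \in \R^d$, the point $z = y - \gamma\nabla f(y)$ satisfies $(1+\gamma\mu)\sqn{z - x_\ast} \leq (1-\gamma\mu)\sqn{y - x_\ast}$.
\end{lemma}
\begin{proof}
    Write $g = \nabla f(y)$ and recall that $\nabla f(x_\ast) = 0$. Apply \eqref{eq:sc} with $(u,v) = (x_\ast, z)$, then \eqref{eq:descent}, then \eqref{eq:sc} with $(u,v) = (y, x_\ast)$:
    \begin{align*}
        \gamma\mu\sqn{z - x_\ast}
        &\overset{\eqref{eq:sc}}{\leq} 2\gamma\left(f(z) - f(x_\ast)\right) \\
        &\overset{\eqref{eq:descent}}{\leq} 2\gamma\left(f(y) - f(x_\ast)\right) - \gamma^2\sqn{g} \\
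        &\overset{\eqref{eq:sc}}{\leq} 2\gamma\ip{g}{y - x_\ast} - \gamma^2\sqn{g} - \gamma\mu\sqn{y - x_\ast} \\
        &= (1-\gamma\mu)\sqn{y - x_\ast} - \sqn{z - x_\ast}.
    \end{align*}
    The last line comes from expanding the square of $z - x_\ast = (y - x_\ast) - \gamma g$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
    Given $x_k$, the error $\cC(x_k) - x_k$ has mean zero, so the cross term vanishes when we expand the square below. Using $2\omega \leq \gamma\mu$ in the second step,
    \[
        \E{\sqn{\cC(x_k) - x_\ast} \;\middle|\; x_k}
        \overset{\eqref{eq:C}}{\leq} \sqn{x_k - x_\ast} + \omega\sqn{x_k}
        \overset{\eqref{eq:young}}{\leq} (1+\gamma\mu)\sqn{x_k - x_\ast} + 2\omega\sqn{x_\ast}.
    \]
    Now apply Lemma~\ref{lem:step} with $y = \cC(x_k)$ and take expectations. Since $0 \leq \frac{1-\gamma\mu}{1+\gamma\mu} \leq 1$,
    \[
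        \E{\sqn{x_{k+1} - x_\ast}}
        \leq \frac{1-\gamma\mu}{1+\gamma\mu}\,\E{\sqn{\cC(x_k) - x_\ast}}
        \leq (1-\gamma\mu)\,\E{\sqn{x_k - x_\ast}} + 2\omega\sqn{x_\ast}.
    \]
    Iterating this inequality and using $\sum_{j \geq 0}(1-\gamma\mu)^j = \frac{1}{\gamma\mu}$ proves \eqref{eq:main}.
\end{proof}

\end{document}
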